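# The Eigenvalue Floor Under a Lipschitz Condition, Without the Bootstrap

Claude

*Autonomous unpublished manuscript*

Notes, January 2027

## 1 Introduction and Summary

**Aim.** We give a simpler proof of Theorem 9, the "Lipschitz bootstrap", of J. Edmonds, *Training the Middle Layer: The Eigenvalue Floor Along Gradient Descent* (notes, October 2026). The constants are unchanged. The proof integrates one inequality and uses no stopping time. Edmonds's Conjecture 1 is a separate question, which we do not settle.

**Model.** Fix inputs $\mathbf x_1,\dots,\mathbf x_D\in\mathbb R^M$, targets $y_d^*$, and a continuously differentiable readout $f_3:\mathbb R^{M'}\to\mathbb R$. A weight matrix $\mathbf W\in\mathbb R^{M'\times M}$ has residuals $e_d\stackrel{\text{def}}{=}f_3(\mathbf W\mathbf x_d)-y_d^*$ and error $\mathcal E\stackrel{\text{def}}{=}\|\mathbf e\|^2$.

**The rate matrix.** Let $\mathbf R(\mathbf W)\succeq0$ be the Gram matrix of the gradients $\nabla_{\mathbf W}e_d=\nabla f_3(\mathbf W\mathbf x_d)\,\mathbf x_d^T$. From $\nabla\mathcal E=2\sum_d e_d\nabla e_d$ we get

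$$\|\nabla\mathcal E\|_F^2=4\,\mathbf e^T\mathbf R\,\mathbf e\ \ge\ 4\,\lambda_{\min}(\mathbf R)\,\mathcal E.\tag{1}$$

Let $\mathbf W_t$ solve the gradient flow $\dot{\mathbf W}=-\nabla\mathcal E$, and let $m(t)$ be the length of its path over $[0,t]$. By the chain rule,

$$\dot{\mathbf e}=-2\,\mathbf R_t\,\mathbf e,\qquad \dot{\mathcal E}=-\|\nabla\mathcal E\|_F^2,\qquad \dot m=\|\nabla\mathcal E\|_F.\tag{2}$$

We assume $\mathcal E_0>0$ throughout, as the original proof does. Otherwise the flow never moves.

**Theorem 1** ([PROVED]; Edmonds's Theorem 9). *Write $\ell_0\stackrel{\text{def}}{=}\lambda_{\min}(\mathbf R(\mathbf W_0))$, and let $\mathfrak B$ be the ball with center $\mathbf W_0$ and radius $\rho$. Assume that $\|\mathbf R(\mathbf W)-\mathbf R(\mathbf W')\|_{\rm op}\le L_R\|\mathbf W-\mathbf W'\|_F$ on $\mathfrak B$, and that*

$$\ell_0^{3/2}>\tfrac32L_R\sqrt{\mathcal E_0},\qquad \ell_\infty\stackrel{\text{def}}{=}\Big(\ell_0^{3/2}-\tfrac32L_R\sqrt{\mathcal E_0}\Big)^{2/3},\qquad \rho\ge\sqrt{\mathcal E_0/\ell_\infty}.$$

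*Then at every time $t\ge0$ the gradient flow satisfies:*

- *(i) $\lambda_{\min}(\mathbf R_t)\ge\ell_\infty$;*
- *(ii) $\mathcal E_t\le\mathcal E_0e^{-4\ell_\infty t}$;*
- *(iii) $m(t)<\sqrt{\mathcal E_0/\ell_\infty}$, and hence $\mathbf W_t\in\mathfrak B$.*

**The idea.** The floor and the length bound appear to depend on each other, and the original proof breaks this loop with a stopping time. The loop arises only because the Lipschitz estimate, which is valid only in $\mathfrak B$, is inserted into the dynamics. We insert the true worst eigenvalue within a given distance of $\mathbf W_0$, which is a valid bound wherever the flow goes. The Lipschitz hypothesis is used afterwards, to estimate an integral that does not involve the flow.

**Earlier work.** Bounding path length by the decrease of $\sqrt{\mathcal E}$ is Łojasiewicz's classical argument, and (1) is an inequality of Polyak–Łojasiewicz type. Versions on a ball around the starting point are due to Oymak and Soltanolkotabi (arXiv:1812.10004), Chatterjee (arXiv:2203.16462), and Dello Schiavo, Maas and Pedrotti (arXiv:2304.05239). Applied directly, they do not reach the constant $\frac32$ (Remark 4). First-exit arguments remain in use, for instance in Zhu's machine-checked NTK convergence proof (arXiv:2611.27487).

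The integral in Lemma 2 is the one in Hadamard's global inversion theorem (1906), later developed by John and Ioffe; see Gutú's survey (arXiv:1508.07028). Gradient bounds that weaken with distance from the start also appear, as we recall it, in Scaman, Malherbe and Dos Santos (ICML 2022). We claim none of these ideas. Our contribution is to use them to remove the bootstrap from Edmonds's proof, the only earlier proof of the full statement that we know.

| Statement | Status | § |
|---|---|---|
| A length inequality for every gradient flow with $\mathcal E_0>0$ | Proved | 2.1 |
| Theorem 1 | Proved | 2.2 |
| The constant $\frac32$ and the floor $\ell_\infty$ are optimal over $C^1$ readouts | Proved | 3 |
| Discrete version, if also $L_R>0$, $\nabla\mathcal E$ is $\beta$-Lipschitz on $\mathfrak B$, and the step is below $2/\beta$ | Proved | 4 |
| Edmonds's Conjecture 1 | Open | 5 |

**Labels.** [PROVED] means that the full argument is in these notes. Sections 3 and 4 are supplements and play no part in the proof of Theorem 1.

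## 2 Along the Gradient Flow

### 2.1 A length inequality that always holds

For $s\ge0$ define

$$\varphi(s)\stackrel{\text{def}}{=}\min_{\|\mathbf U\|_F\le1}\sqrt{\lambda_{\min}\big(\mathbf R(\mathbf W_0+s\mathbf U)\big)}\ \ge0 .$$

This function is continuous, being the minimum of a continuous function over a fixed compact set. Since $\|\mathbf W_t-\mathbf W_0\|_F\le m(t)$, we have $\lambda_{\min}(\mathbf R_t)\ge\varphi(m(t))^2$ at all times.

**Lemma 2** ([PROVED]). *Every gradient flow with $\mathcal E_0>0$ satisfies $\int_0^{m(t)}\varphi(s)\,ds<\sqrt{\mathcal E_0}$ for all $t$.*

*Proof.* By (2), $\mathbf e$ is a nonzero solution of a linear ODE with continuous coefficients, so it never vanishes. By (2) and (1),

$$\sqrt{\mathcal E_0}\ >\ \sqrt{\mathcal E_0}-\sqrt{\mathcal E_t}\ =\int_0^t\frac{\|\nabla\mathcal E\|_F}{2\sqrt{\mathcal E}}\;\dot m\,d\tau\ \ge\int_0^t\varphi(m)\,\dot m\,d\tau\ =\int_0^{m(t)}\varphi(s)\,ds.\qquad\square$$

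### 2.2 Proof of Theorem 1

Put $r\stackrel{\text{def}}{=}(\ell_0-\ell_\infty)/L_R$, or $r\stackrel{\text{def}}{=}\sqrt{\mathcal E_0/\ell_0}$ if $L_R=0$. Then $\ell_0-L_Rr=\ell_\infty$, and by the definition of $\ell_\infty$,

$$\int_0^r\sqrt{\ell_0-L_Rs}\;ds=\sqrt{\mathcal E_0}.\tag{3}$$

The integrand is at least $\sqrt{\ell_\infty}$, so $r\le\sqrt{\mathcal E_0/\ell_\infty}\le\rho$. Weyl's inequality for symmetric matrices, $|\lambda_{\min}(\mathbf A)-\lambda_{\min}(\mathbf B)|\le\|\mathbf A-\mathbf B\|_{\rm op}$, therefore gives $\varphi(s)^2\ge\ell_0-L_Rs\ge\ell_\infty$ for $s<r$. By Lemma 2 and (3),

$$\int_0^{m(t)}\varphi\ <\ \sqrt{\mathcal E_0}\ \le\ \int_0^r\varphi .$$

Hence $m(t)<r$, which gives (iii). Next, $\lambda_{\min}(\mathbf R_t)\ge\varphi(m(t))^2\ge\ell_\infty$, which is (i). Finally, (1) and (2) give $\dot{\mathcal E}\le-4\ell_\infty\mathcal E$, so $e^{4\ell_\infty t}\mathcal E_t$ is nonincreasing, which is (ii). $\square$

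### 2.3 Comparison with earlier arguments

**Remark 3** (What has been removed). Edmonds's proof has four steps before the final decay estimate:

1. Define a stopping time with two triggers, one for the eigenvalue and one for the length.
2. Integrate a differential inequality for $(\ell_0-L_Rm)^{3/2}$ to get the floor.
3. Feed that floor into a second differential inequality to get the length.
4. Show by continuity that neither trigger fires.

Lemma 2 is the counterpart of step 2, with $\varphi(s)$ in place of $\sqrt{\ell_0-L_Rs}$. This change makes it unconditional, so steps 1 and 4 disappear. Step 3 disappears because the single bound $m(t)<r$ gives both the floor and the length.

The shorter proof also gives more, since it needs only $\rho\ge r$. For $L_R>0$ we have $r<\ell_0/L_R$, whereas the original radius $\sqrt{\mathcal E_0/\ell_\infty}$ diverges as the main hypothesis approaches equality.

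Existence of the flow for all time need not be assumed. Peano's theorem supplies a maximal solution, the proof confines it to a bounded set, and a bounded maximal solution is global.

**Remark 4** (Why one floor for the whole ball is not enough). The constant-floor criterion asks for $\lambda_{\min}(\mathbf R)\ge\mu$ on a ball of radius $s\ge\sqrt{\mathcal E_0/\mu}$. The Lipschitz hypothesis supplies $\mu=\ell_0-L_Rs$. For $L_R>0$, the product $s\sqrt{\ell_0-L_Rs}$ is largest at $s=2\ell_0/(3L_R)$. That route therefore needs $\ell_0^{3/2}\ge\frac{3\sqrt3}{2}L_R\sqrt{\mathcal E_0}$, which loses a factor $\sqrt3$ against Theorem 1.

## 3 The Constants Cannot Be Improved

**Proposition 5** ([PROVED]). *For any positive numbers $\ell_0,L_R,\mathcal E_0$ there is an instance with these parameters, a $C^1$ readout and $\mathbf R$ globally $L_R$-Lipschitz, such that:*

- *(a) if $\ell_0^{3/2}>\frac32L_R\sqrt{\mathcal E_0}$, then $m(t)\to r$ and $\lambda_{\min}(\mathbf R_t)\to\ell_\infty$;*
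- *(b) otherwise $\lambda_{\min}(\mathbf R_t)\to0$.*

*Proof.* Take $D=M=M'=1$, input $1$, initial weight $w_0=0$, target $\sqrt{\mathcal E_0}$, and

$$f_3(w)=\int_0^w\sqrt{\max(\ell_0-L_Rs,\,0)}\;ds .$$

Then $R(w)=\max(\ell_0-L_Rw,0)$, and the flow is $\dot w=2\big(\sqrt{\mathcal E_0}-f_3(w)\big)f_3'(w)$.

In case (a) put $w^*=r$, so that $f_3(w^*)=\sqrt{\mathcal E_0}$ by (3). In case (b) put $w^*=\ell_0/L_R$, so that $f_3(w^*)=2\ell_0^{3/2}/(3L_R)\le\sqrt{\mathcal E_0}$. In both cases the velocity is continuous, positive for $w<w^*$, and nonpositive for $w\ge w^*$. Thus $m(t)=w_t$ increases to $w^*$. The value $R(w^*)$ is $\ell_\infty$ in case (a) and $0$ in case (b). $\square$

## 4 Along Discrete Gradient Descent

Edmonds mentions a discrete version with constant $3$ and labels it a sketch. Lemma 2 has a discrete form because $\varphi$ is nonincreasing, so its left Riemann sums dominate its integral.

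Fix $\theta\in(0,1)$. Call a step $\mathbf W\mapsto\mathbf W-h\nabla\mathcal E(\mathbf W)$ with $h\ge0$ *good* if it lowers $\mathcal E$ by at least $\theta h\|\nabla\mathcal E(\mathbf W)\|_F^2$. This is Armijo's condition. Write $m_k$ for the total length of the first $k$ steps.

**Lemma 6** ([PROVED]). *Any $n$ consecutive good steps from $\mathbf W_0$ satisfy $\theta\int_0^{m_n}\varphi\le\sqrt{\mathcal E_0}$.*

*Proof.* If $\mathcal E_k>0$, then goodness and (1) give

$$\sqrt{\mathcal E_k}-\sqrt{\mathcal E_{k+1}}\ \ge\ \frac{\mathcal E_k-\mathcal E_{k+1}}{2\sqrt{\mathcal E_k}}\ \ge\ \theta\,\varphi(m_k)\,(m_{k+1}-m_k)\ \ge\ \theta\int_{m_k}^{m_{k+1}}\varphi .$$

If $\mathcal E_k=0$, the step has length zero and the first and last expressions both vanish. Sum over $k<n$. $\square$

**Theorem 7** ([PROVED]). *On the closed ball $\mathfrak B$ with center $\mathbf W_0$ and radius $\rho$, let $\mathbf R$ be $L_R$-Lipschitz and $\nabla\mathcal E$ be $\beta$-Lipschitz, with $L_R,\beta>0$. Take a step size $0<\eta<2/\beta$, put $\theta\stackrel{\text{def}}{=}1-\beta\eta/2$, and assume*

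$$\ell_0^{3/2}>\tfrac3{2\theta}L_R\sqrt{\mathcal E_0},\qquad \ell_\theta\stackrel{\text{def}}{=}\Big(\ell_0^{3/2}-\tfrac3{2\theta}L_R\sqrt{\mathcal E_0}\Big)^{2/3},\qquad \rho>r_\theta\stackrel{\text{def}}{=}\frac{\ell_0-\ell_\theta}{L_R}.$$

*Then the iterates $\mathbf W_{k+1}=\mathbf W_k-\eta\nabla\mathcal E(\mathbf W_k)$ satisfy, for all $k$,*

$$\lambda_{\min}(\mathbf R_k)\ge\ell_\theta,\qquad \mathcal E_k\le\mathcal E_0\,e^{-4\theta\eta\ell_\theta k},\qquad m_k\le r_\theta .$$

*Proof.* By Weyl's inequality,

$$\theta\int_0^{r_\theta}\varphi\ \ge\ \theta\int_0^{r_\theta}\sqrt{\ell_0-L_Rs}\;ds=\sqrt{\mathcal E_0},\qquad \varphi(r_\theta)^2\ge\ell_\theta>0.$$

Since $\varphi$ is continuous, $\theta\int_0^s\varphi>\sqrt{\mathcal E_0}$ for every $s>r_\theta$. By Lemma 6, no sequence of good steps from $\mathbf W_0$ is longer than $r_\theta$.

Any step with $h\le\eta$ and both endpoints in $\mathfrak B$ is good. Indeed, integrating the $\beta$-Lipschitz gradient along it shows that $\mathcal E$ drops by at least $h(1-\beta h/2)\|\nabla\mathcal E\|_F^2$. If some step left $\mathfrak B$, cutting the first such step at the boundary would give a good sequence of length at least $\rho>r_\theta$, which is impossible.

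So all steps are good, $m_k\le r_\theta$, and $\lambda_{\min}(\mathbf R_k)\ge\varphi(r_\theta)^2\ge\ell_\theta$. Goodness and (1) then give $\mathcal E_{k+1}\le(1-4\theta\eta\ell_\theta)\mathcal E_k\le e^{-4\theta\eta\ell_\theta}\mathcal E_k$. $\square$

The constant $3/(2\theta)$ equals $3$ at $\eta=1/\beta$ and tends to $\frac32$ as $\eta\to0$.

## 5 Open Problems

1. **Edmonds's conjecture.** Does a floor hold along training for a rich random readout when $M<D$ and $MM'=\Theta(D)$? By Proposition 5, an argument for $C^1$ readouts that uses only $\ell_0$, $L_R$ and $\mathcal E_0$ cannot improve the floor of Theorem 1.
2. **Estimating $\varphi$ directly.** By Lemma 2, any $s$ with $\int_0^s\varphi\ge\sqrt{\mathcal E_0}$ gives $\lambda_{\min}(\mathbf R_t)\ge\varphi(s)^2$ for all $t$, with no Lipschitz hypothesis. For a Gaussian-process readout, at which widths is there such an $s$ with $\varphi(s)^2$ comparable to $\ell_0$?
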